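# The Value of an Unknown Restriction for High-Dimensional Residual Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correct linear restriction of rank $q$ on the coefficients of a multivariate regression adds $q$ degrees of freedom for estimating the $p\times p$ error covariance. We determine how much of this gain survives when the restriction is wrong or unknown, for Gaussian errors, Kullback–Leibler loss and proportionally growing dimensions. We construct one estimator that is asymptotically best among affine-equivariant functions of the hypothesis and residual matrices at every parameter value, and we give an explicit formula for its risk. Suppose the restriction fails in $r$ unknown directions, by arbitrary amounts. In the worst case it then returns $q-r$ degrees of freedom to only $p-r$ response directions, and none to the other $r$. This gives the exact equivariant minimax risk, which our estimator attains without knowing $r$. It also gives the minimax risk among all estimators up to an explicit James–Stein term. No estimator retains more than a fraction $(1-r/p)^2$ of the gain that would come from knowing the valid part of the restriction. The proofs rest on a closed formula for the oracle risk of nonlinear shrinkage and a comparison principle for singular values.

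## 1 Introduction

Consider the regression of $p$ responses on $d$ covariates,
$$Y=XB+E. \tag{1}$$
The design $X\in\mathbb R^{n\times d}$ has full column rank, and the rows of $E$ are independent $N_p(0,\Sigma)$ vectors. Least squares leaves $m=n-d$ degrees of freedom for estimating $\Sigma$. If $RB=0$ for a given $R\in\mathbb R^{q\times d}$ of rank $q$, it leaves $m+q$.

Karamikabir and Arashi (2026) point out that this difference matters to first order when $p$, $q$ and $m$ are comparable. They apply nonlinear shrinkage to the restricted residuals, guard against a false restriction with a scalar Stein-type weight, and rescale the estimator when rows of $B$ are selected from the data. Their work raises the question of what a restriction is worth when one does not know which part of it is true.

We study this question for arbitrary $B$, and in the minimax sense over the model
$$\operatorname{rank}(RB)\le r. \tag{2}$$
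Equivalently, $q-r$ independent combinations of the rows of $R$ annihilate $B$, but we are not told which. For $R=I_d$ this is the model of unknown linear restrictions of Anderson (1951), that is, reduced-rank regression (Izenman, 1975).

Counting constraints suggests that (2) leaves $m+q-r$ degrees of freedom. We show that the correct count is a staircase,
$$N_j=\begin{cases}m+q-r,& j\le p-r,\\ m,& p-r<j\le p.\end{cases} \tag{3}$$
The problem behaves as though the $j$th response had been observed $N_j$ times. The staircase is easy to see when the violations are enormous. The difficulty lies in the upper bound, because there may be proportionally many violations, each too weak to be located and jointly too strong to be ignored.

### 1.1 Related work

Three lines of research are close to ours.

The first uses the fitted mean to improve a variance estimator. It begins with Stein (1964), and Sinha and Ghosh (1987) carried it to covariance matrices. The closest paper is Kubokawa and Srivastava (2003), who construct scale-equivariant minimax estimators from the hypothesis and residual matrices. Diagonalizing two matrices simultaneously is standard in this literature; see also Loh (1991). These are dominance results in fixed dimension. They do not identify the largest possible improvement or the minimax risk under (2).

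The second is nonlinear shrinkage. Ledoit and Péché (2011) found the limiting oracle eigenvalues, and Ledoit and Wolf (2018, 2020) developed optimal estimators for convergent bounded spectra. Ding, Li and Yang (2024) treat individual eigenvectors under regularity conditions, and Xie and Johnstone (2026) treat MANOVA estimators of variance components. Limiting losses in this theory are expressed through the solution of a self-consistent equation. Bongiorno and Lamrani (2023) conjectured an explicit Kullback–Leibler loss for inverse Wishart populations. We need a formula in terms of the population spectrum itself, uniform over all spectra. We estimate the oracle eigenvalues by the sample splitting of Abadir, Distaso and Žikeš (2014) and Lam (2016).

The third concerns least favourable configurations. Covariance estimation from staircase samples goes back to Anderson (1957) and Eaton (1970). Takemura and Sheena (2005) study infinitely dispersed eigenvalues. For estimation of a low-rank *mean*, Donoho and Gavish (2014) show that infinite singular values are least favourable for soft thresholding. Our lower bounds use limits of this kind.

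### 1.2 Contributions

First, we express the oracle risk of nonlinear shrinkage as the James–Stein minimax risk minus an explicit convex functional of the spectrum (Theorem 1).

Second, we construct an estimator that is asymptotically best in the equivariant class at every $(B,\Sigma)$. This gives the exact value, within that class, of an arbitrarily misspecified restriction (Theorem 2).

Third, we find the equivariant minimax risk under (2), with no condition on signal strength or on $\Sigma$ (Theorem 3).

Fourth, we prove that the staircase (3) limits every estimator (Theorem 4).

### 1.3 Organization and notation

Section 2 defines the estimators and Section 3 states the results. Section 4 evaluates the formulas in an example, and Section 5 discusses what remains open. All proofs are in the Appendix.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The Wishart law is $W_p(N,\Sigma)$, and $\mathbb C^+$ is the open upper half-plane. Constants $C$ may change from line to line.

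## 2 The restricted model and estimation

Let $\widehat B$ be the least-squares estimator. An orthogonal transformation of the rows splits $Y$ into three independent blocks, whose rows are independent with covariance $\Sigma$:

- the $q\times p$ matrix $Z=\{R(X^\top X)^{-1}R^\top\}^{-1/2}R\widehat B$, whose mean $\Theta$ has the rank of $RB$;
- an $m\times p$ residual matrix $E_{\rm u}$ with mean zero;
- a $(d-q)\times p$ matrix $Y_0$ whose mean is unconstrained.

The hypothesis and residual matrices are $H=Z^\top Z$ and $S=E_{\rm u}^\top E_{\rm u}$. We use the loss
$$L(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma^{-1}\Sigma)-\log\det(\widehat\Sigma^{-1}\Sigma)-p,$$
which is twice the expected excess negative log-likelihood of a new error vector. The risk is $\mathcal R(\widehat\Sigma)=\mathbb E L(\widehat\Sigma,\Sigma)$.

Let $\mathcal C$ be the class of estimators $\widehat\Sigma(H,S)$ such that
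$$\widehat\Sigma(T^\top HT,\,T^\top ST)=T^\top\widehat\Sigma(H,S)\,T\quad\text{for every invertible }T.$$
It contains the restricted and unrestricted residual covariances, their combinations based on invariant tests, and the maximum likelihood estimator under (2).

### 2.1 Shrinkage toward the hypothesis matrix

Ordinary nonlinear shrinkage diagonalizes $S$ relative to the identity. We diagonalize it relative to $H$.

**Algorithm 1.** Put $m_2=\lceil\sqrt m\rceil$ and $m_1=m-m_2$.

1. Multiply $E_{\rm u}$ on the left by a Haar orthogonal matrix. Split the result into $E_1$ and $E_2$, with $m_1$ and $m_2$ rows, and set $S_1=E_1^\top E_1$.
2. Find an $S_1$-orthonormal basis $b_1,\dots,b_p$ that diagonalizes $H$. If $q<p$, choose the part of the basis lying in $\ker H$ by one of two rules. **Rule E** chooses it uniformly at random. **Rule T** applies Gram–Schmidt, in the $S_1$ inner product, to a basis of $\ker H$ that depends only on $H$.
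3. Form $\widehat P=\sum_j(m_2-2)\,b_jb_j^\top/|E_2b_j|^2$.
4. Average $\widehat P$ over the auxiliary randomness and invert.

The two rules give estimators $\widehat\Sigma_{\rm E}\in\mathcal C$ and $\widehat\Sigma_{\rm T}$, which coincide when $q\ge p$. Neither uses $r$. All upper bounds below remain valid if Step 4 averages finitely many draws, or only one.

For a basis $A=(b_1,\dots,b_p)$, define
$$\mathcal H(A)=\sum_j\log(b_j^\top\Sigma b_j)-\log\det(A^\top\Sigma A).$$
This is nonnegative by Hadamard's inequality and does not change when the $b_j$ are rescaled.

**Proposition 1.** *Suppose $m_1\ge p$ and $m_2\ge3$.*

*(i) If $\widehat\Sigma\in\mathcal C$ and $A$ diagonalizes both $H$ and $S$, then $L(\widehat\Sigma,\Sigma)\ge\mathcal H(A)$.*

*(ii) The risk of Algorithm 1 is at most $\mathbb E\mathcal H(A_1)+2p/(m_2-2)$, where $A_1$ is the basis of Step 2.*

### 2.2 Known versus unknown restrictions

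For $0\le t<1$, put
$$\Lambda(t)=\int_0^t\log\frac1{1-s}\,ds,\qquad \Delta(t)=-t\log(1-t)-2\Lambda(t)=\frac{t^3}6+O(t^4).$$
With $N$ residual degrees of freedom, the minimax risk is $N\Lambda(p/N)+o(N)$. It is attained by a triangular estimator (James and Stein, 1961; Krishnamoorthy and Gupta, 1989). The best multiple of the sample covariance pays a further $N\Delta(p/N)+o(N)$, which we call the James–Stein term.

To cover unknown and approximate restrictions together, let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of $\Theta\Sigma^{-1/2}$, and set
$$\mathcal P(r,\delta)=\Big\{(B,\Sigma):\ \Sigma\succ0,\ \sum_{j>r}\theta_j^2\le\delta^2pm\Big\}.$$
The case $\delta=0$ is (2). For $r=0$, $\delta$ is the misspecification measure of Karamikabir and Arashi (2026), normalized by $m$ in place of $n$.

## 3 Asymptotic results

**Condition 1.** The errors in (1) are Gaussian, $m\to\infty$, $p/m\to c\in(0,1)$ and $q/m\to\tau\in(0,\infty)$. We write $a=(c-\tau)_+$.

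**Condition 2.** We have $r\le\min(p,q)$, $r/m\to\rho$ and $0\le\delta=\delta_m\to0$.

For a measure $\nu$ on $[0,\infty)$ of mass less than one, define
$$Q_\nu(\omega)=\int\frac{|\omega|^2}{|\omega-h|^2}\,d\nu(h),\qquad
\Gamma(\nu)=\frac4\pi\int_0^{\pi/2}\sin^2\psi\int_0^\infty\big[Q_\nu(te^{i\psi})-1\big]_+\frac{dt}t\,d\psi. \tag{4}$$
The functional $\Gamma$ is nonnegative, convex and increasing in $\nu$. Let $\nu_H=m^{-1}\sum_j\delta_{h_j}$, where the $h_j$ are the eigenvalues of $\Sigma^{-1}H/m$.

**Theorem 1.** *Assume Condition 1. Let $H\succeq0$ be any fixed matrix of rank $\min(p,q)$, let $S\sim W_p(m,\Sigma)$, and let $A$ be the basis of Step 2 for the pair $(H,S)$. Uniformly in $H$ and $\Sigma$,*
$$\frac1m\mathbb E\mathcal H(A)=\Lambda(c)-\Gamma(\nu_H)+o(1)$$
*under Rule T. Under Rule E the right side is increased by $\Delta(a)$.*

**Remark 1.** Take $H=I_p$. Theorem 1 then gives the risk of the usual rotation-equivariant oracle for every $\Sigma$, however ill-conditioned. Applying it with $m$ and with $m+q$ degrees of freedom gives the value of a known restriction for that oracle.

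### 3.1 Equivariant optimality and robustness to misspecification

From now on $H=Z^\top Z$, so the law of $\nu_H$ depends on $(B,\Sigma)$ only through the $\theta_j$.

**Theorem 2.** *Under Condition 1, the following hold uniformly over all $(B,\Sigma)$.*

*(i) Both $m^{-1}\mathcal R(\widehat\Sigma_{\rm E})$ and $m^{-1}\inf_{\widehat\Sigma\in\mathcal C}\mathcal R(\widehat\Sigma)$ equal*
$$\Lambda(c)+\Delta(a)-\mathbb E\Gamma(\nu_H)+o(1).$$

*(ii) $m^{-1}\mathcal R(\widehat\Sigma_{\rm T})\le\Lambda(c)-\mathbb E\Gamma(\nu_H)+o(1)$.*

The infimum in (i) is taken separately at each parameter value. Since $\Gamma\ge0$, part (ii) shows that, to first order, no violation makes the risk of $\widehat\Sigma_{\rm T}$ exceed the unrestricted minimax risk.

### 3.2 Efficiency of an unknown restriction

Put $c_0=c-\rho$, $\tau_0=\tau-\rho$ and $\tilde c=c_0/(1+\tau_0)$. Thus $\tilde c$ is the limit of $(p-r)/(m+q-r)$. The risk associated with the staircase (3) is
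$$V=\lim\frac1m\sum_{j=1}^p\log\frac{N_j}{N_j-j}=(1+\tau_0)\Lambda(\tilde c)+\Lambda(c)-\Lambda(c_0).$$
We also write $V_{\rm eq}=V+(1+\tau_0)\Delta(\tilde c)$.

**Theorem 3.** *Under Conditions 1 and 2,*
$$\lim\frac1m\inf_{\widehat\Sigma\in\mathcal C}\ \sup_{\mathcal P(r,\delta)}\mathcal R(\widehat\Sigma)=\lim\frac1m\sup_{\mathcal P(r,\delta)}\mathcal R(\widehat\Sigma_{\rm E})=V_{\rm eq}.$$

One estimator is therefore minimax in $\mathcal C$ for all $r$ simultaneously. When $r=o(m)$ it does as well as the best multiple of the restricted residual covariance does under an exactly true restriction.

**Theorem 4.** *Under Conditions 1 and 2, with the infimum taken over all estimators,*
$$V\le\liminf\frac1m\inf_{\widehat\Sigma}\sup_{\mathcal P(r,\delta)}\mathcal R(\widehat\Sigma)\le\limsup\frac1m\sup_{\mathcal P(r,\delta)}\mathcal R(\widehat\Sigma_{\rm T})\le V_{\rm eq}-\Delta(a).$$
*The upper bound is strictly less than $\Lambda(c)$ if $\rho<\min(c,\tau)$. Otherwise both bounds equal $\Lambda(c)$.*

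If the $q-r$ valid constraints were known, the limiting minimax risk would be $V_{\rm kn}=(1+\tau_0)\Lambda\{c/(1+\tau_0)\}$. Write $\gamma(t)=\log\frac{1-t/(1+\tau_0)}{1-t}$. Then
$$\Lambda(c)-V=\int_0^{c_0}\gamma(t)\,dt,\qquad \Lambda(c)-V_{\rm kn}=\int_0^c\gamma(t)\,dt.$$
Because $\gamma(t)/t$ is nondecreasing,
$$\Lambda(c)-V\le(1-\rho/c)^2\,\{\Lambda(c)-V_{\rm kn}\}.$$
So no method of estimating the restriction, and no correction applied afterwards, recovers the efficiency of a known restriction when $0<\rho<\tau$.

## 4 Numerical illustration

The table evaluates the limiting formulas at $m=q=1000$ and $p=500$. It is not a simulation. The unrestricted value is $m\Lambda(c)=153.4$.

| $r$ | Known restriction, $mV_{\rm kn}$ | Unknown, lower bound $mV$ | Unknown, Algorithm 1, $mV_{\rm eq}$ |
|---|---|---|---|
| 0 | 68.5 | 68.5 | 75.4 |
| 100 | 72.5 | 105.3 | 109.1 |
| 250 | 79.4 | 138.0 | 139.0 |
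| 500 | 94.5 | 153.4 | 153.4 |

At $r=250$ there are 750 valid constraints. Knowing them nearly halves the risk. Knowing only that they exist reduces it by about a tenth, and the worst-case risk of Algorithm 1 is within one percent of the best possible.

## 5 Discussion

A violated restriction costs both observations and response directions, and the second cost is of first order when $r$ is comparable to $p$. Within $\mathcal C$, the worst case is approached by enormous, widely separated violations. Weaker ones are harder to locate, but they compress the lower part of the spectrum of $H$ on the logarithmic scale, which makes $H$ a useful shrinkage target.

We have not closed the gap $(1+\tau_0)\Delta(\tilde c)-\Delta(a)$ in Theorem 4. The proofs require Gaussian errors and $p<m$, so they do not cover independent heavy-tailed radii. Finally, our estimators make no use of closeness of $\Sigma$ to the identity, and we do not claim that they dominate shrinkage toward the identity pointwise.

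## Appendix

### Preliminaries

We use the following standard facts about $T\sim W_p(N,I)$ with $p/N$ bounded away from one.

- The determinant of $T$ is distributed as $\prod_j\chi^2_{N-j+1}$.
- For a unit vector $o$ independent of $T$, $1/(o^\top T^{-1}o)\sim\chi^2_{N-p+1}$.
- The least-squares coefficient of coordinate $j$ on its predecessors has squared norm $\xi_{j,N}\sim\chi^2_{j-1}/\chi^2_{N-j+2}$. Hence
$$\mathbb E\log(1+\xi_{j,N})=-\log(1-j/N)+O(1/N). \tag{5}$$
- The norms of $T/N$ and of its inverse have bounded moments of any fixed order for large $N$.

Except in the proof of Theorem 4, we whiten the data and take $\Sigma=I$.

### Proof of Proposition 1

If $\widehat\Sigma^{-1}=\sum_j\phi_jb_jb_j^\top$ and $t_j=\phi_j|b_j|^2$, then
$$L=\mathcal H(A)+\sum_j(t_j-\log t_j-1).$$
For (i), equivariance under diagonal sign matrices forces $A^\top\widehat\Sigma A$ to be diagonal, so this identity applies.

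For (ii), $t_j\sim(m_2-2)/\chi^2_{m_2}$ given $A_1$. Thus $\mathbb Et_j=1$, and $-\mathbb E\log t_j\le2/(m_2-2)$ by Jensen's inequality. Averaging cannot increase the risk, because $L$ is convex in $\widehat\Sigma^{-1}$. ∎

### Proof of Theorem 1

Divide $H$ and $S$ by $m$, so that $S=G^\top G/m$ with $G$ standard Gaussian. Normalize the basis by $b_j^\top Sb_k=\delta_{jk}$ and $Hb_j=\ell_jSb_j$. Put
$$f_z(x)=\frac z{z-x},\qquad F_m=\frac1m\sum_j\delta_{\ell_j},\qquad M_m=\frac1m\sum_j|b_j|^2\delta_{\ell_j},$$
$$\Phi(z)=(S-H/z)^{-1}=\sum_jf_z(\ell_j)\,b_jb_j^\top,$$
with the convention $f_z(\infty)=0$.

Steps 1 and 2 rederive the Marchenko–Pastur and Ledoit–Péché limits in the uniform form that we need. The regularity argument is in the style of Silverstein and Choi (1995) and Biane (1997). Step 3 treats individual eigenvectors, and Step 4 evaluates the limit.

*Step 1 (limiting measures).* Let $\nu$ be a measure of mass $c<1$ on the compact interval $[0,\infty]$, and put $W(\omega)=1-\int f_\omega\,d\nu$. For $z<0$ the equation $w=W(zw)$ has a unique solution $w(z)\in[1-c,1]$, because its right side is nonincreasing in $w$. By uniqueness, $w(z)$ is weakly continuous in $\nu$.

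Suppose $\nu_H\to\nu$, and fix $z<0$. Let $w_m=1-\int f_z\,dF_m=1-m^{-1}\operatorname{tr}(S\Phi)$ and $\bar w=\mathbb Ew_m$. Replacing one row of $G$ changes each $F_m[0,x]$ by at most $2/m$. By the Efron–Stein inequality, $F_m[0,x]$ and $w_m$ have variance $O(1/m)$. Gaussian integration by parts gives
$$\mathbb E[S\Phi]=\mathbb E[w_m\Phi]-m^{-1}\mathbb E[\Phi S\Phi].$$
Since $0\preceq\Phi S\Phi\preceq\Phi\preceq S^{-1}$, it follows that $(\bar w-H/z)\mathbb E\Phi=I+o(1)$ in operator norm. Taking traces,
$$\int f_z\,d\mathbb EM_m=\int\frac{d\nu_H(h)}{\bar w-h/z}+o(1),\qquad 1-\bar w=\bar w\int f_z\,d\mathbb EM_m+o(1).$$
Hence $\bar w\to w(z)$. The measures $\mathbb EF_m$ and $\mathbb EM_m$ have bounded mass, so they converge vaguely on $[0,\infty)$ to the measures $F_\nu$ and $M_\nu$ determined by
$$w(z)=1-\int f_z\,dF_\nu,\qquad \frac1{w(z)}=1+\int f_z\,dM_\nu. \tag{6}$$
This argument does not use the rank of $H$, so it defines $F_\nu$ and $M_\nu$ for every $\nu$. By (6), both are vaguely continuous in $\nu$.

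*Step 2 (regularity and uniformity).* Extend $w$ by (6), and put $\omega(z)=zw(z)$. For $z\in\mathbb C^+$, (6) gives $\operatorname{Im}w\ge0$. It also gives $\omega\in\mathbb C^+$, because $1/\omega=1/z+\int(z-x)^{-1}dM_\nu$. By analytic continuation, $W(\omega(z))/\omega(z)=1/z$. Writing $Q=Q_\nu$, direct calculation yields
$$\operatorname{Im}\frac{W(\omega)}\omega=\{Q(\omega)-1\}\frac{\operatorname{Im}\omega}{|\omega|^2}, \tag{7}$$
$$\frac{W(\omega_1)}{\omega_1}-\frac{W(\omega_2)}{\omega_2}=\Big(\frac1{\omega_1}-\frac1{\omega_2}\Big)\Big(1-\int f_{\omega_1}f_{\omega_2}\,d\nu\Big). \tag{8}$$
By (7), (8) and Cauchy–Schwarz, $z\mapsto\omega(z)$ is a bijection from $\mathbb C^+$ onto $\mathbb C^+\cap\{Q<1\}$, and $|1-w|\le\sqrt c$.

Let $v=\operatorname{Im}w$ and $J=1-\int f_\omega^2\,d\nu$. Wherever $Q\le1$,
$$\operatorname{Re}J\ge2\int(\operatorname{Im}f_\omega)^2\,d\nu\ge2v^2.$$
By (8), $zw'=w(w/J-1)$, so $|zw'|\le4/v^2$. Differentiating (6) gives $|zw'|\le v/\sin(\arg z)$. Together these imply
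$$|zw'(z)|\le2\{\sin(\arg z)\}^{-2/3}. \tag{9}$$
Thus $w$ extends continuously from $\mathbb C^+$ to $(0,\infty)$. On that half-line, Stieltjes inversion gives
$$dF_\nu=\frac{\operatorname{Im}w(x)}{\pi x}\,dx,\qquad dM_\nu=|w(x)|^{-2}\,dF_\nu.$$

For $0<\eta<1$ put $\varphi_\eta(x)=|w(xe^{i\eta})|^{-2}$. By (9), $\varphi_\eta$ is within $C\eta^{1/3}$ of $|w|^{-2}$. Its total variation is at most $C/\eta$, by the bound $|zw'|\le v/\sin\eta$ and the elementary inequality
$$\int_0^\infty|\operatorname{Im}f_{te^{i\eta}}(x)|\,\frac{dt}t\le\pi. \tag{10}$$

From here on take $\nu=\nu_H$. We claim that
$$\sup_H\sup_{x\ge0}\Big\{\big|\mathbb EF_m[0,x]-F_\nu[0,x]\big|+\big|\mathbb EM_m[0,x]-M_\nu[0,x]\big|\Big\}\to0. \tag{11}$$
By right-continuity it suffices to consider $x>0$. Given any sequence $(H,x)$, rescale $H$ so that $x=1$, and pass to a subsequence along which $\nu_H$ converges on $[0,\infty]$. Step 1 applies, and the limiting measures have no atom at $1$. This proves (11). Integrals of bounded functions of bounded variation therefore converge uniformly in $H$.

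*Step 3 (individual eigenvectors).* We bound a second moment, as in proofs of quantum ergodicity. Below, $\epsilon$ denotes any quantity that tends to zero, uniformly in $H$, as first $m\to\infty$ and then $\eta\to0$. We show that
$$\frac1m\mathbb E\sum_{\ell_j>0}|b_j|^4\le\int_{(0,\infty)}|w|^{-4}\,dF_\nu+\epsilon. \tag{12}$$

Add an independent Gaussian row $g$, and mark with $+$ the quantities belonging to $S^+=S+gg^\top/m$. The proof of (11) applies to them as well. The numbers $u_j=g^\top b_j^+/\sqrt m$ are $p$ coordinates of a uniform unit vector in $\mathbb R^{m+1}$, independent of $S^+$. The Sherman–Morrison formula gives $\Phi g=\Phi^+g/\hat w$, where
$$\hat w(z)=1-\sum_ju_j^2f_z(\ell_j^+),\qquad \frac1{\hat w(z)}=1+\frac1m\sum_j(g^\top b_j)^2f_z(\ell_j). \tag{13}$$
Take imaginary parts and expected squared norms. The cross terms vanish by sign symmetry of the $u_j$, so
$$\frac1m\mathbb E\|\operatorname{Im}\Phi(z)\|_F^2=\mathbb E\sum_ju_j^2\,|b_j^+|^2\Big(\operatorname{Im}\frac{f_z(\ell_j^+)}{\hat w(z)}\Big)^2. \tag{14}$$
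Since $\operatorname{Im}f_z\le0$, the left side is at least $m^{-1}\mathbb E\sum_j\{\operatorname{Im}f_z(\ell_j)\}^2|b_j|^4$. We integrate (14) along $z=te^{i\eta}$ against $(2\eta/\pi)\,dt/t$.

For fixed $\eta$ we may replace $\hat w$ by $w$, with error $o(1)$. Indeed, $\sum_ju_j^2\delta_{\ell_j^+}-F_\nu$ tends to zero in Kolmogorov norm, in probability. This follows from (11), the variance bound of Step 1, and the law of large numbers for partial sums of the $u_j^2$. Hence $\sup_t|1/\hat w-1/w|\to0$ in probability. Put $\mu=g^\top S^{-1}g/m$. By (10) and (13),
$$|1/\hat w|\le1+\mu/\sin\eta,\qquad \int|\operatorname{Im}(1/\hat w)|\,\frac{dt}t\le\pi\mu,$$
and the same bounds hold for $w$ with a constant in place of $\mu$. Now use
$$\operatorname{Im}(f_z/\hat w)=\operatorname{Im}f_z\,\operatorname{Re}(1/\hat w)+\operatorname{Re}f_z\,\operatorname{Im}(1/\hat w).$$
It shows that $\operatorname{Im}\{f_z(x)(1/\hat w-1/w)\}$ tends to zero in $L^2(dt/t)$, in probability and uniformly in $x$, with norm at most $C_\eta(1+\mu)$. Also $\sum_ju_j^2|b_j^+|^2\le\|S^{-1}\|$. The moments of $\mu$ and $\|S^{-1}\|$ are bounded, which justifies the replacement.

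Next, uniformly in $\nu$ and $x>0$,
$$\frac{2\eta}\pi\int_0^\infty\Big(\operatorname{Im}\frac{f_z(x)}{w(z)}\Big)^2\frac{dt}t\ \longrightarrow\ \frac2\pi\int_{\mathbb R}\Big(\operatorname{Im}\frac1{(s+i)w(x)}\Big)^2ds=|w(x)|^{-2} \tag{15}$$
as $\eta\to0$. To see this, substitute $z=xe^{\eta(s+i)}$. The function $\eta\{f_z(x)-1_{s>0}\}$ tends to $1/(s+i)$ and is bounded by $C/|s+i|$. By (9), $|w(z)-w(x)|\le C(1+|s|)\eta^{1/3}$. The remaining term $\eta1_{s>0}\operatorname{Im}(1/w)$ has squared $L^2(ds)$ norm $O(\eta)$, by (6) and (10). Dominated convergence gives (15).

For $x=0$ the left side of (15) is $O(\eta)$. With $w\equiv1$, (15) also evaluates our lower bound on the left side of (14). So the left side of (12) is at most $\int_{(0,\infty)}\varphi_\eta\,d\mathbb EM_m^++\epsilon$, and (11) gives (12).

Expanding the square and using (11) and (12),
$$\frac1m\mathbb E\sum_{\ell_j>0}\big\{|b_j|^2-\varphi_\eta(\ell_j)\big\}^2\le\epsilon.$$
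Since $|b_j|^{-2}\le\|S\|$, Cauchy–Schwarz lets us take logarithms. Uniformly in $H$,
$$\frac1m\mathbb E\sum_{\ell_j>0}\log|b_j|^2=D(\nu)+o(1),\qquad D(\nu):=-2\int_{(0,\infty)}\log|w|\,dF_\nu. \tag{16}$$

*Step 4 (the closed formula).* We prove that every $\nu$ on $[0,\infty)$ with mass $c<1$ and $\nu\{0\}=a$ satisfies
$$D(\nu)=2\Lambda(c)-2\Lambda(a)-\Gamma(\nu). \tag{17}$$
This is trivial if $a=c$, so assume $a<c$.

The function $Q(te^{i\psi})$ has negative $\psi$-derivative on $(0,\pi)$ and is below one for $\psi\ge\pi/2$. Thus $\mathcal K=\mathbb C^+\cap\{Q=1\}$ consists of analytic arcs, which are graphs over $t$. On $\mathcal K$ the number $x=\omega/W(\omega)$ is real by (7), and positive because $\operatorname{Im}W>0$.

Taking limits in the bijection of Step 2 shows that $x\mapsto\omega(x)$ maps $\{x>0:\operatorname{Im}w(x)>0\}$ bijectively onto $\mathcal K$. It is conformal there, since $J\neq0$. Hence $\{Q>1\}$ lies on the right as $x$ increases. On $\mathcal K$ we have $\arg w=\arg\omega=\psi$.

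Put $\beta(\psi)=1-e^{-2i\psi}-2i\psi$, so that $\beta'(\psi)=4e^{-i\psi}\sin\psi$. By (7),
$$\operatorname{Im}(\beta'W)=4(Q-1)\sin^2\psi.$$
Fix $\varepsilon>0$. The analytic function $t\mapsto Q(te^{i\varepsilon})$ tends to $a$ and $c$ at the two ends of $(0,\infty)$. So $\Omega_\varepsilon=\{Q>1,\ \psi>\varepsilon\}$ is bounded in the plane of $\log\omega$ and has finitely many boundary arcs. Apply Green's theorem to $\{\beta(\psi)-\beta(\varepsilon)\}W\,d\log\omega$. Since $W$ is holomorphic,
$$\iint_{\Omega_\varepsilon}\beta'W\,\frac{dt}t\,d\psi=\int_{\mathcal K\cap\{\psi>\varepsilon\}}\{\beta(\psi)-\beta(\varepsilon)\}\Big(w\,\frac{dx}x+dw\Big).$$
After integration by parts, the $dw$ term becomes $-\int w\beta'\,d\psi$, which is real. Take imaginary parts and let $\varepsilon\to0$, using $|\beta(\psi)-\beta(\varepsilon)|\le2\psi^2\le C\operatorname{Im}w$. With $k(w)=w-w\log w$, we obtain
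$$\pi\Gamma(\nu)=\int_0^\infty\operatorname{Im}(\beta w)\,\frac{dx}x=2\int_0^\infty\operatorname{Im}k(w)\,\frac{dx}x-\pi D(\nu).$$

The equation $w=W(zw)$ gives $w(0-)=1-a$ and $w(-\infty)=1-c$. By (6), the same limits hold along every ray in $\mathbb C^+$. The function $k(w(z))$ is bounded, and it is real for $z<0$. Cauchy's theorem on expanding half-annuli therefore gives
$$\int_0^\infty\operatorname{Im}k(w)\,\frac{dx}x=\pi\{k(1-a)-k(1-c)\}.$$
Since $k(1-t)=1-\Lambda(t)$, this proves (17).

*Step 5 (conclusion).* We have $\mathcal H(A)=\sum_j\log|b_j|^2+\log\det S$, and $\mathbb E\log\det S=-m\Lambda(c)+o(m)$. The restriction of $mS$ to $\ker H$ is standard Wishart.

Under Rule T, the $j$th kernel vector has squared norm $m(1+\xi_{j,m})/\chi^2_{m-j+1}$. The kernel then contributes $2m\Lambda(a)+o(m)$. Under Rule E, each kernel vector has squared norm $m/\chi^2_{m-(p-q)+1}$, and the contribution is $-ma\log(1-a)+o(m)$. Adding (16) and using (17) completes the proof. ∎

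### Proof of Theorem 2

The matrix $H$ is independent of $E_{\rm u}$ and has rank $\min(p,q)$ almost surely. Condition on $H$. Proposition 1(i) and Theorem 1 give the lower bound in (i).

For the upper bounds, use Proposition 1(ii) and Theorem 1 with $m_1$ in place of $m$. Here $p/m_2=o(m)$, the functional $\Gamma$ is bounded by (17), and $\Gamma\{(m/m_1)\nu_H\}\ge\Gamma(\nu_H)$. Since $\widehat\Sigma_{\rm E}\in\mathcal C$, the two bounds in (i) meet. ∎

### Proof of Theorem 3

Let $G_0$ be a standard Gaussian $(q-r)\times(p-r)$ matrix. Let $\nu_0$ be the Marchenko–Pastur limit of $m^{-1}\sum_j\delta_{\lambda_j(G_0^\top G_0/m)}$. It has mass $c_0$ and an atom $a$ at zero. By Theorem 2, the upper bound follows from the two statements
$$\Lambda(c)+\Delta(a)-\Gamma(\nu_0)=V_{\rm eq}, \tag{18}$$
$$\liminf\ \inf_{\mathcal P(r,\delta)}\mathbb E\Gamma(\nu_H)\ge\Gamma(\nu_0). \tag{19}$$
If $c_0\tau_0=0$, then $\Gamma(\nu_0)=0$ and both are immediate. Steps 1–3 assume $c_0,\tau_0>0$.

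*Step 1 (the central case).* The transform $g(\omega)=\int(\omega-h)^{-1}d\nu_0$ satisfies the Marchenko–Pastur equation $\omega g=c_0+\tau_0g/(1-g)$. Substitute $\omega=zw$ and $\omega g=1-w$, and write $b=1+\tau_0-c_0$. This gives
$$(1+z)w^2-\{(1-c_0)(1+z)+1+\tau_0\}\,w+b=0.$$
On $\mathcal K$ the two roots are complex conjugates, so
$$|w|^2=\frac b{1+x},\qquad 2|w|\cos\psi=1-c_0+\frac{1+\tau_0}b\,|w|^2.$$
Given $\psi$, there are at most two values of $|w|$, and each determines $\omega=xw$. So each ray meets $\mathcal K$ at most twice. As $Q_{\nu_0}<1$ near both ends of the ray, the set
$$I_\psi=\{y\in\mathbb R:Q_{\nu_0}(e^{y+i\psi})>1\}$$
is a bounded interval, possibly empty.

By Step 1 of the proof of Theorem 1, $F_{\nu_0}$ is the limit of $\mathbb EF_m$ for a central pair $(H,S)$ of dimension $p-r$. For that pair, $\sum_j\log(1+\ell_j)=\log\det(S+H)-\log\det S$, and $\int x\,d\mathbb EF_m$ is bounded. The Wishart determinant formula therefore gives
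$$\int\log(1+x)\,dF_{\nu_0}=\int_0^{c_0}\log\frac{1+\tau_0-t}{1-t}\,dt.$$
We also have $a\log b=a\log(1-a)$ and
$$\int_0^{c_0}\log\frac{1+\tau_0-t}{b}\,dt=(1+\tau_0)\{\Lambda(\tilde c)+\Delta(\tilde c)\}. \tag{20}$$
Hence
$$D(\nu_0)=\Lambda(c_0)+(1+\tau_0)\{\Lambda(\tilde c)+\Delta(\tilde c)\}+a\log(1-a),$$
and (17) yields (18).

*Step 2 (comparison of singular values).* Enlarging the parameter set, we may assume $r\ge1$. Put $N=\min(p,q)$, $N_0=N-r$ and $\alpha=|p-q|+1$. Let $s_1\le\dots\le s_N$ be the singular values of $Z$. Let $z_1<\dots<z_{N_0}$ be the zeros of the Laguerre polynomial $L^{(\alpha-1)}_{N_0}$. Its differential equation gives
$$\frac\alpha{z_i}+\sum_{j\ne i}\frac2{z_i-z_j}=1. \tag{21}$$
We claim that for every parameter in $\mathcal P(r,\delta)$ there are deterministic numbers $0<x_1<\dots<x_N$ with
$$\mathbb E|s-x|^2\le C(m+\delta^2m^2),\qquad \frac{x_{i+1}^2}{x_i^2}\le\frac{z_{i+1}}{z_i}\quad(i<N_0). \tag{22}$$

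Transpose $Z$ if necessary and append one row of pure noise, so that its size is $(N+\alpha)\times N$. Replace its mean by a best rank-$r$ approximation. Then perturb the mean by at most one in Frobenius norm, so that its singular values are positive and distinct and the smallest $N_0$ satisfy the ratio inequalities in (22) strictly. Singular values are 1-Lipschitz in Frobenius norm (Mirsky's inequality), so these changes fit within the first bound in (22).

Now realize the noise as a matrix Brownian motion at time one. By Bru (1989, 1991), for $\alpha\ge1$ and distinct positive initial values, the singular values $\sigma_i(t)$ remain distinct and positive, and they solve
$$d\sigma=d\mathsf B+\nabla U(\sigma)\,dt,\qquad U(\sigma)=\frac\alpha2\sum_i\log\sigma_i+\frac12\sum_{i<j}\log(\sigma_j^2-\sigma_i^2),$$
where $\mathsf B$ is a standard Brownian motion in $\mathbb R^N$.

Let $x(t)$ solve $\dot x=\nabla U(x)$ from the same initial point. It stays in the chamber $0<x_1<\dots<x_N$, because $U$ increases along it while $|x|^2$ grows linearly. The function $U$ is concave on this chamber. Itô's formula and localization then give $\mathbb E|\sigma(1)-x(1)|^2\le N$. We take $x=x(1)$.

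For the ratios, fix $i<N_0$ and write $y=x_{i+1}^2/x_i^2$ and $y_j=x_j^2/x_i^2$. The flow satisfies
$$x_i^2\,\frac{d\log y}{dt}=-\frac{\alpha(y-1)}y+\frac4{y-1}-\sum_{j\ne i,i+1}\frac{2(y-1)}{(y-y_j)(1-y_j)}. \tag{23}$$
Each term of the sum is positive and increases as $y_j$ approaches the interval $[1,y]$. By (21), the right side vanishes if every $x_j^2$ is replaced by $z_j$ and the sum is restricted to $j\le N_0$.

Suppose that at some first time one of the ratio inequalities becomes an equality, say at index $i$. Then each $y_j$ with $j\le N_0$ is at least as close to $[1,y]$ as $z_j/z_i$ is. The $r$ further terms make (23) strictly negative. This is impossible at a first contact from below, which proves (22).

We record two more consequences of this construction. First, by (21), $\{(t+\varepsilon)z_i\}^{1/2}$ solves the flow with $N_0$ particles. The Itô bound, with $\varepsilon\to0$, recovers the classical fact that $m^{-1}\sum_i\delta_{z_i/m}$ converges to the restriction of $\nu_0$ to $(0,\infty)$; compare Dette and Imhof (2007).

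Second, $\partial_i\partial_jU>0$ for $i\ne j$, so the flow preserves the coordinatewise order (Kamke's comparison theorem). Hence $x_i^2$ is at least the $i$th zero of $L_N^{(\alpha-1)}$. The limiting distribution of those zeros, divided by $m$, has no atom at zero. Thus the fraction of indices with $x_i\le\varepsilon\sqrt m$ vanishes as $m\to\infty$ and then $\varepsilon\to0$. Together with (22), this gives, uniformly over $\mathcal P(r,\delta)$,
$$\frac1m\sum_i\mathbb E\min\{1,|\log(s_i/x_i)|\}\to0. \tag{24}$$

*Step 3 (from ratios to risk).* Take any sequence of parameters in $\mathcal P(r,\delta)$. Fix $\psi\in(0,\pi/2)$ with $I_\psi=(y_-,y_+)$ nonempty, and put
$$K(u)=|1-e^{u-i\psi}|^{-2},\qquad \Psi(u)=\int_{I_\psi}K(u-y)\,dy.$$
The function $K$ increases and then decreases. Hence $\Psi'(u)=K(u-y_-)-K(u-y_+)$ changes sign once, and $\Psi$ increases up to some $u_*$ and decreases afterwards. Moreover $\Psi$ is nonnegative, bounded and Lipschitz, with $\Psi(-\infty)=|I_\psi|$.

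By (22), there is a nondecreasing 1-Lipschitz function $\mathsf T$ with $\mathsf T\{\log(z_i/m)\}=\log(x_i^2/m)$ for $i\le N_0$. Put $\zeta=\mathsf T(u_*)-u_*$. For every $u$, the point $\mathsf T(u)-\zeta$ lies between $u_*$ and $u$. Therefore
$$\Psi\{\log(x_i^2/m)-\zeta\}\ge\Psi\{\log(z_i/m)\}\qquad(i\le N_0).$$
Restrict the inner integral in (4) to $\log t\in I_\psi+\zeta$, drop the $r$ largest eigenvalues, and use (24):
$$\begin{aligned}
\mathbb E\int[Q_{\nu_H}(e^{y+i\psi})-1]_+\,dy
&\ge\frac1m\mathbb E\sum_{i\le N_0}\Psi\{\log(s_i^2/m)-\zeta\}-\Big\{1-\frac{(p-q)_+}m\Big\}|I_\psi|\\
&\ge\frac1m\sum_{i\le N_0}\Psi\{\log(z_i/m)\}-(1-a)|I_\psi|-o(1).
\end{aligned}$$
The last expression converges to
$$\int\Psi(\log h)\,d\nu_0(h)-|I_\psi|=\int[Q_{\nu_0}(e^{y+i\psi})-1]_+\,dy.$$
Fatou's lemma in $\psi$ proves (19).

*Step 4 (the lower bound).* Fix $m$. Let $\mathcal D(p,q,r)$ be the supremum of $\mathbb E\mathcal H(A)$ over $\operatorname{rank}\Theta\le r$, where $A$ is the Rule E basis for $(H,S)$. By Proposition 1(i), it is a lower bound on the minimax risk in $\mathcal C$. We show that, for $r\ge1$,
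$$\mathcal D(p,q,r)\ge\mathcal D(p-1,q-1,r-1)+\mathbb E\log(1+\xi_{p,m}). \tag{25}$$

Take $\Theta=\Theta'\oplus t$ with $\operatorname{rank}\Theta'\le r-1$, and let $t\to\infty$ with the noise fixed. Let $Z'$ and $S'$ be $Z$ and $S$ without their last row and column, and put $H'=Z'^\top Z'$. Let $T_t$ be the inverse of the linear map $v\mapsto(v_1,\dots,v_{p-1},(Zv)_q)$. Then $T_t\to I_{p-1}\oplus0$ and $T_t^\top(H+S)T_t\to(H'+S')\oplus1$. Hence
$$(H+S)^{-1}S\to\{(H'+S')^{-1}\oplus0\}\,S.$$
The eigenvectors of the limit are those of $(H',S')$, padded with a zero, together with $(-\hat\beta,1)$. Here $\hat\beta$ is the least-squares coefficient of the last column of $E_{\rm u}$ on the others.

Almost surely the limiting eigenvalues are simple, except possibly the eigenvalue one, whose multiplicity $(p-q)_+$ does not change in the limit. So the spectral projections converge, and $\mathcal H(A)$ converges in law to $\mathcal H(A')+\log(1+|\hat\beta|^2)$. Fatou's lemma gives (25).

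It remains to treat the central problem with dimensions $p'=p-r$ and $q'=q-r$. By the polar decomposition of the stacked data, $T=H+S\sim W_{p'}(m+q',I)$ is independent of $T^{-1/2}ST^{-1/2}$. Up to column scaling, $A=T^{-1/2}O$ with $O$ orthogonal and independent of $T$. Therefore
$$\mathcal D(p',q',0)=\sum_{j\le p'}\big\{\mathbb E\log\chi^2_{m+q'-j+1}-\mathbb E\log\chi^2_{m+q'-p'+1}\big\}.$$
Divided by $m$, this converges to (20). By (5), the $r$ increments in (25) sum to $m\{\Lambda(c)-\Lambda(c_0)\}+o(m)$. The total is $mV_{\rm eq}+o(m)$. ∎

### Proof of Theorem 4

Theorem 2(ii), (18) and (19) give the upper bound $\Lambda(c)-\Gamma(\nu_0)=V_{\rm eq}-\Delta(a)$. If $c_0,\tau_0>0$, then $Q_{\nu_0}(te^{i\psi})\to\infty$ as $\psi\to0$ for $t$ inside the bulk of $\nu_0$, so $\Gamma(\nu_0)>0$. Otherwise $\Gamma(\nu_0)=0$ and $V=\Lambda(c)$.

For the lower bound, fix the dimensions. Parametrize $\Sigma$ by the regression of each coordinate $j$ on its predecessors, with coefficient $\beta_j$ and residual variance one. Let $\hat\beta_j$ and $\hat\sigma_j^2$ be the corresponding coefficients and variances of an arbitrary estimator. Put $d_j=(\hat\beta_j-\beta_j)^\top\Sigma_{<j}(\hat\beta_j-\beta_j)$, where $\Sigma_{<j}$ is the leading block of order $j-1$. For every $\kappa>0$,
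$$L=\sum_j\Big\{\frac{1+d_j}{\hat\sigma_j^2}+\log\hat\sigma_j^2-1\Big\}\ge\sum_j\min\{\kappa,\log(1+d_j)\}. \tag{26}$$
Give the $\beta_j$ independent $N(0,v_jI)$ priors.

Partition $\Theta$ and $Z$ into four blocks, with lower right block of size $r\times r$. Give the entries of $\Theta_{12}$, $\Theta_{21}$, $\Theta_{22}-tI_r$ and $\mathbb EY_0$ independent $N(0,v)$ priors. Set $\Theta_{11}=\Theta_{12}\Theta_{22}^{-1}\Theta_{21}$, so that $\operatorname{rank}\Theta=r$.

Subtract $tI_r$ from $Z_{22}$. As $t\to\infty$, the joint law of $\Sigma$ and the data converges in total variation to the law with $\Theta_{11}=0$. As $v\to\infty$, the latter comes within $o(1)$ in total variation of a law under which $(Y_0,Z_{12},Z_{21},Z_{22})$ is independent of $(\Sigma,E_{\rm u},Z_{11})$. The right side of (26) is bounded. So the minimax risk is at least the Bayes risk for that bounded loss when only $E_{\rm u}$ and a mean-zero $Z_{11}$ are observed.

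In this experiment the likelihood factorizes into $p$ regressions, and the $j$th has $N_j$ observations, as in (3). Let $X_j$ be its design matrix. Given the data and the other coefficients, $\beta_j$ is Gaussian with covariance $(X_j^\top X_j+I/v_j)^{-1}$. By Anderson's lemma, the expectation of a symmetric quasiconvex loss under a Gaussian law is minimized at the mean. The $j$th term of (26) therefore has expectation at least
$$\mathbb E\min\Big[\kappa,\ \log\big\{1+g^\top(T_j+\Sigma_{<j}^{-1}/v_j)^{-1}g\big\}\Big],$$
where $g$ is standard Gaussian and $T_j\sim W_{j-1}(N_j,I)$, independent of each other and of $\Sigma_{<j}$.

The law of $\Sigma_{<j}$ involves only $v_2,\dots,v_{j-1}$. Choose the $v_j$ successively large, and then let $\kappa\to\infty$. The minimax risk is thus at least $\sum_j\mathbb E\log(1+\xi_{j,N_j})$, which equals $mV+o(m)$ by (5). ∎

## References

Abadir, K. M., Distaso, W. and Žikeš, F. (2014). Design-free estimation of variance matrices. *J. Econometrics* 181.

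Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* 22.

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *J. Amer. Statist. Assoc.* 52.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46.

Bongiorno, C. and Lamrani, L. (2023). Quantifying the information lost in optimal covariance matrix cleaning. arXiv:2310.01963.

Bru, M.-F. (1989). Diffusions of perturbed principal component analysis. *J. Multivariate Anal.* 29.

Bru, M.-F. (1991). Wishart processes. *J. Theoret. Probab.* 4.

Dette, H. and Imhof, L. A. (2007). Uniform approximation of eigenvalues in Laguerre and Hermite β-ensembles by roots of orthogonal polynomials. *Trans. Amer. Math. Soc.* 359.

Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. Preprint.

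Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.* 42.

Eaton, M. L. (1970). Some problems in covariance estimation. Technical report, Stanford University.

Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* 5.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Karamikabir, H. and Arashi, M. (2026). Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions. arXiv:2607.20576.

Krishnamoorthy, K. and Gupta, A. K. (1989). Improved minimax estimation of a normal precision matrix. *Canad. J. Statist.* 17.

Kubokawa, T. and Srivastava, M. S. (2003). Estimating the covariance matrix: a new approach. *J. Multivariate Anal.* 86.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44.

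Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.

Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* 24.

Ledoit, O. and Wolf, M. (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. *Ann. Statist.* 48.

Loh, W.-L. (1991). Estimating covariance matrices. *Ann. Statist.* 19.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.

Sinha, B. K. and Ghosh, M. (1987). Inadmissibility of the best equivariant estimators of the variance-covariance matrix, the precision matrix, and the generalized variance under entropy loss. *Statist. Decisions* 5.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* 16.

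Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. *J. Multivariate Anal.* 94.

Xie, R. and Johnstone, I. M. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.
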